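\documentclass[11pt,a4paper]{article}
\usepackage[hscale=0.8,vscale=0.75]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\slope}{\mathrm{sl}}
\def\al{\alpha}
\def\be{\beta}
\def\ga{\gamma}
\def\eps{\varepsilon}

\newtheorem{Theo}{Theorem}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Prop}{Proposition}[section]
\newtheorem{Rem}{Remark}[section]

\title{Linear fractional stable motion:\\ the wavelet maxima alone determine both $H$ and $\al$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $D_j$ be the largest absolute value of the wavelet coefficients at scale $j$, on $[0,1]$, of a
symmetric $\al$-stable linear fractional stable motion with self-similarity parameter $H>1/\al$.
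Ayache and Hamonier showed that $D_j$ decays with exponent $H-1/\al$, and deduced an estimator of
$\al$ for known $H$. We prove that $H$ need not be known. The ratios of neighbouring maxima nearly
repeat themselves at later scales, with an error that decays with exponent $1/\al$. This gives almost
sure formulas for $H$ and $\al$ in terms of the sequence $(D_j)$ only. We then construct strongly
consistent estimators of both parameters from $D_0,\dots,D_J$. They converge at the rate $J^{-3/2}$ for
almost every value of $H-1/\al$, and for every value if the wavelet is piecewise polynomial. We show
that this rate is optimal. The original estimator, which uses the true $H$, has exact rate $J^{-1}$.
\end{abstract}

\section{Introduction and statement of the main results}

Fix $\al\in(1,2)$ and $H\in(1/\al,1)$, and put
$$
\be:=1/\al\in(1/2,1),\qquad \ga:=H-1/\al\in(0,1/2).
$$
Let $Z$ be a two-sided symmetric $\al$-stable (S$\al$S) L\'evy process with
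$\E e^{i\theta Z(1)}=e^{-|\sigma\theta|^\al}$, where $\sigma>0$ is unknown. Linear fractional stable
motion (lfsm, see \cite{ST}) is the continuous version of
$$
X(t):=\int_\R\big\{(t-s)_+^{\ga}-(-s)_+^{\ga}\big\}\,Z(ds),\qquad t\in\R .
$$
As in \cite{AH12}, the wavelet $\psi$ is {\em any continuous real function which is not identically
zero, is supported in $[0,1]$ and satisfies $\int\psi(s)\,ds=\int s\psi(s)\,ds=0$}. For $j\ge0$ we write
\begin{equation}\label{eq:D}
d_{j,k}:=2^j\int_\R X(t)\psi(2^jt-k)\,dt,\qquad D_j:=\max_{0\le k<2^j}|d_{j,k}|,\qquad Y_j:=\log_2D_j .
\end{equation}

Ayache and Hamonier \cite{AH12} proved that $Y_j/j\to-\ga$ almost surely. Hence, when $H$ is known,
$\widehat\al_j:=(H+Y_j/j)^{-1}$ is a strongly consistent estimator of $\al$. For unknown $H$, they
plug in an estimator of $H$ obtained by averaging over all the coefficients of a scale \cite{AH15}.
The wavelet estimators of $H$ in \cite{SPT,PTA} and the joint estimators in \cite{DI,MOP,LP} are also
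averages, over all coefficients or all increments. To our knowledge, the only parameter that has been
extracted from the maxima themselves is $\ga$.

We ask whether the sequence $(D_j)$ alone can separate $H$ from $\al$, and how fast. The answer comes
from the following observations.
\begin{itemize}
\item By \cite{DA}, one has almost surely
\begin{equation}\label{eq:rep}
d_{j,k}=2^{-j\ga}\int_\R\Phi_\ga(2^js-k)\,Z(ds),\qquad\text{where}\quad
\Phi_\ga(x):=\int_0^1(y-x)_+^\ga\psi(y)\,dy .
\end{equation}
The $1$-periodic function $\phi_\ga(x):=\max_{k\in\Z}|\Phi_\ga(x-k)|$ turns out to be positive and not
constant. We denote its minimum by $m$ and its maximum by $M$.
\item Let $\Delta_1,\Delta_2,\dots$ be the jumps of $Z$ in $(0,1)$, ordered so that $a_i:=|\Delta_i|$
decreases, and let $T_1,T_2,\dots$ be their times. We will show that, almost surely,
\begin{equation}\label{eq:first}
2^{j\ga}D_j=\max_{i\ge1}a_i\,\phi_\ga(2^jT_i)+O\big(j^22^{-j/\al}\big).
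\end{equation}
Jumps, weighted by a function of the fractional parts of their rescaled times, appear in the same way
in the limit theorems of \cite{BLP} for power variations. That $2^{j\ga}D_j$ is bounded above also
follows from the critical H\"older regularity of lfsm \cite{Tak,AH17}.
\item Only finitely many jumps contribute to the main term of (\ref{eq:first}), so one cannot hope to
read $\al$ in it. The parameter $\al$ lies in the exponentially small remainder. To reach the
remainder, one has to remove a main term which is unknown and oscillates with the binary digits of the
$T_i$. This can be done because the main term is recurrent in $j$ and has finitely many parameters.
\end{itemize}

Our first result identifies both parameters, by formulas in which neither $\psi$ nor $\sigma$ appears.

\begin{Theo}\label{Th:ident}
For all $\psi$, $H$, $\al$ and $\sigma$, the following holds almost surely.
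\begin{itemize}
\item[(i)] The set of limit points of $(2^{j\ga}D_j)_j$ is the interval $[ma_1,Ma_1]$. Consequently
$0<\limsup_j j|\widehat\al_j-\al|<\infty$.
\item[(ii)] Let
$$
\rho_n:=\liminf_{p\to+\infty}\ \max_{0\le r\le\sqrt n}\
\Big|\log_2\frac{D_{n+r}}{D_n}-\log_2\frac{D_{p+r}}{D_p}\Big| .
$$
Then
$$
\frac1\al=-\lim_{n\to+\infty}\frac{\log_2\rho_n}{n}\qquad\text{and}\qquad
H=-\lim_{n\to+\infty}\frac{\log_2(\rho_nD_n)}{n}.
$$
\end{itemize}
\end{Theo}

We turn to finitely many scales. The sharp rate requires that two coefficients near the same jump be
rarely almost tied. We call $\ga$ {\em regular} if, for all integers $0\le l<l'$, there are
$c,\kappa>0$ such that
\begin{equation}\label{eq:reg}
\mathrm{Leb}\Big\{x\in[0,1]:\ \big|\,|\Phi_\ga(x-l)|-|\Phi_\ga(x-l')|\,\big|\le\eta\Big\}\le c\,\eta^\kappa
\qquad\text{for all }\eta>0 .
\end{equation}

\begin{Prop}\label{prop:reg}
For every $\psi$, Lebesgue almost every $\ga\in(0,1/2)$ is regular. If $\psi$ is piecewise polynomial,
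every $\ga\in(0,1/2)$ is regular.
\end{Prop}

\begin{Theo}\label{Th:upper}
For every $\psi$ there are estimators $\widetilde H_J$ and $\widetilde\al_J$, which are functions of
$D_0,\dots,D_J$ only, whose error $\mathrm{err}_J:=|\widetilde H_J-H|+|\widetilde\al_J-\al|$ has the
following properties.
\begin{itemize}
\item[(i)] For all $H$, $\al$ and $\sigma$, almost surely $\mathrm{err}_J=O(J^{-1}\log^4J)$.
\item[(ii)] If $\ga$ is regular, then $J^{3/2}\,\mathrm{err}_J$ is bounded in probability, and is almost
surely $O(\log J)$.
\end{itemize}
\end{Theo}

The rate $J^{-3/2}$ cannot be improved, even if one is given $\ga$, $\sigma$, and the position and sign
of each maximum. Let $k_j^*$ be the smallest $k$ at which the maximum in (\ref{eq:D}) is attained.

\begin{Theo}\label{Th:lower}
Fix $\psi$, $\sigma$, $\ga\in(0,1/2)$ and a compact interval $\mathcal I\subset(1/2,1-\ga)$. Let
$\PR_\be$ be the law of lfsm with $\al=1/\be$ and $H=\ga+\be$. Then
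$$
\lim_{\eta\to0}\ \limsup_{J\to+\infty}\ \sup_{\check\be_J}\ \int_{\mathcal I}
\PR_\be\big(|\check\be_J-\be|\le\eta J^{-3/2}\big)\,d\be=0,
$$
where the supremum is over all measurable functions $\check\be_J$ of $(k_j^*,d_{j,k_j^*})_{0\le j\le J}$.
In particular, a sequence of estimators of $\al$, or of $H$, based on these data can have an error
$o(J^{-3/2})$ in probability only for a Lebesgue null set of $\be$.
\end{Theo}

\begin{Rem}
These results measure the information carried by one number per scale. Estimators which use all of
about $2^J$ observations, such as those of \cite{MOP}, converge much faster. We do not claim that the
estimators of Theorem~\ref{Th:upper} are practical to compute. We have not proved the rate $J^{-3/2}$
for non-regular $\ga$, and Theorem~\ref{Th:lower} does not concern the case of known $H$.
\end{Rem}

Theorem~\ref{Th:upper} involves denoising a chaotic orbit, a problem studied in \cite{LN} when the
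state itself is observed in noise. Here we see only a non-injective function of the state, and we never
recover the jumps. We use instead a bound on ratios of masses of balls, in the spirit of the local
entropy and prior mass conditions of \cite{LC,GGV}. We obtain this bound from stationarity: moving a
window of scales changes the noise level, but not the law of the signal.

\section{Proofs}

We write $\Phi=\Phi_\ga$ and $\phi=\phi_\ga$. The integer and fractional parts of $x$ are $[x]$ and
$\{x\}$, and $\T=\R/\Z$. The scale parameter of an S$\al$S variable $\xi$ is $\|\xi\|_\al$, so that
$\|\int f\,dZ\|_\al=\sigma\|f\|_{L^\al}$. The letters $c,C$ denote positive constants which may change
from line to line, while the constants in $O(\cdot)$ may be random. {\em Eventually} means almost surely
for all large values of the index.

\subsection{Proof of Relation (\ref{eq:first})}\label{sec:first}

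\begin{Prop}\label{prop:kernel}
\begin{itemize}
\item[(i)] $\Phi$ vanishes on $[1,+\infty)$, and $|\Phi(x)|\le C(1+|x|)^{-3/2}$ for all $x$.
\item[(ii)] $\Phi_\ga(x)$ and $\phi_\ga(x)$ are Lipschitz functions of $(\ga,x)\in(0,1/2)\times\R$.
\item[(iii)] For each $\ga\in(0,1/2)$, one has $0<m<M=\|\Phi\|_\infty$.
\end{itemize}
\end{Prop}

\begin{proof}
Part (i) is contained in \cite[Proposition 2.1]{AH12}. It comes from the identity
$$
\Phi_\ga(x)=\ga(\ga-1)\int_0^1(y-x)^{\ga-2}\psi^{(-2)}(y)\,dy\qquad(x<-1),
$$
where $\psi^{(-2)}$ is the compactly supported second primitive of $\psi$. This identity for $x<-1$, and
the definition of $\Phi_\ga$ for $x\ge-1$, show that $\partial_\ga\Phi_\ga$ is bounded. Also
$|\Phi_\ga'(x)|\le\|\psi\|_\infty\int_0^1\ga(y-x)_+^{\ga-1}dy\le\|\psi\|_\infty$. This gives (ii).

By the Weierstrass theorem, $\psi$ has a first non-zero moment $\mu_q=\int y^q\psi(y)\,dy$. The binomial
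series gives $\Phi(x)\sim\binom\ga q\mu_q|x|^{\ga-q}$ as $x\to-\infty$, and $\binom\ga q\ne0$. So
$\phi>0$ everywhere, and $m>0$ by continuity. Suppose that $\phi\equiv M$. Since $\Phi(1)=0$, every
$x<1$ close to $1$ satisfies $|\Phi(x-k)|=M$ for some $k\ge1$. Thus $\Phi^2=M^2$ at uncountably many
points of $(-\infty,0)$. As $\Phi$ is analytic on this half-line, $\Phi^2$ is constant there, which
contradicts (i).
\end{proof}

For $u>0$, let $N$ be the number of $i$ with $a_i>u$. The events $\{ma_1>16Mu\}$ increase to an event of
probability $1$ as $u\downarrow0$. It is therefore enough to prove (\ref{eq:first}) and
Theorems~\ref{Th:ident} and~\ref{Th:upper} under the following convention; for boundedness in
probability, one removes the conditioning by dominated convergence.

\medskip\noindent
{\em Until the end of Section~\ref{sec:upper}, $u$ is fixed and we condition on
$(N,\Delta_1,\dots,\Delta_N)$, with $ma_1>16Mu$. Constants may depend on these values, and a null set of
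values may be discarded.}
\medskip

Then $T:=(T_1,\dots,T_N)$ is uniform on $\T^N$. Write $Z=Z^{\le}+Z^{>}$, where $Z^>$ collects the jumps
of absolute value larger than $u$. Let $\widetilde Z$ be the sum of $Z^\le$ and of an independent,
unconditioned copy of $Z^>$. It is an S$\al$S L\'evy process independent of $T$. We set
$$
\xi_{j,k}:=2^{j\be}\int_\R\Phi(2^js-k)\,\widetilde Z(ds).
$$
All these variables have the same scale parameter $\sigma_0:=\sigma\|\Phi\|_{L^\al}>0$. Choose an integer
$K\ge1$ with $N\sup_{x\le-K}|\Phi(x)|\le m/8$. For $\nu=(i,l)\in\{1,\dots,N\}\times\{0,\dots,K\}$, put
$$
k_j^\nu:=[2^jT_i]+l,\qquad v_j^\nu:=\Delta_i\,\Phi(\{2^jT_i\}-l),\qquad \xi_j^\nu:=\xi_{j,k_j^\nu}.
$$
Finally let $g(x):=\max_{i\le N}a_i\phi(x_i)$ for $x\in\T^N$. This is a Lipschitz function with range
$[ma_1,Ma_1]$. By the choice of $K$ and $u$,
$$
g_j:=g(2^jT)=\max_\nu|v_j^\nu|=\max_{i\ge1}a_i\phi(2^jT_i).
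$$

\begin{Prop}\label{prop:exp}
Eventually, every $k$ which attains the maximum in (\ref{eq:D}) is one of the $k_j^\nu$, and
\begin{equation}\label{eq:exp}
2^{j\ga}D_j=\max_\nu\big|v_j^\nu+2^{-j\be}\xi_j^\nu\big|+O(2^{-3j/2}).
\end{equation}
\end{Prop}

\begin{proof}
Let $W_{j,k}:=\int\Phi(2^js-k)\,Z^\le(ds)$. Since $\cosh x-1\le x^2e^{|x|}$, we have for $\lambda>0$
$$
\ln\E e^{\pm\lambda W_{j,k}}=c\int_\R\int_0^u\big(\cosh(\lambda x\Phi(2^js-k))-1\big)\frac{dx\,ds}{x^{1+\al}}
\le C\lambda^2e^{\lambda Mu}2^{-j}.
$$
The choice $\lambda=j\ln2/(2Mu)$ gives $\PR(|W_{j,k}|>4Mu)\le C4^{-j}$. By the Borel--Cantelli lemma,
eventually $\max_{0\le k<2^j}|W_{j,k}|\le4Mu<ma_1/4$.

Let $0\le k<2^j$. The jumps of $Z^>$ at times $s\ge1$ do not contribute to $2^{j\ga}d_{j,k}$. Those at
times $s<0$ contribute at most $C2^{-3j/2}\sum_{s<0}|\Delta Z^>(s)|\,|s|^{-3/2}$. This series is almost
surely finite, because it has finitely many terms with $s\ge-1$ and the sum of the others has finite
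mean. If $k$ is none of the $k_j^\nu$, then $2^jT_i-k\notin[-K,1)$ for each $i\le N$, and so
$$
2^{j\ga}|d_{j,k}|\le ma_1/8+ma_1/4+O(2^{-3j/2}).
$$
Now let $k=k_j^\nu$ with $\nu=(i,l)$; eventually $0\le k<2^j$. The jump of $Z^>$ at $T_i$ contributes
$v_j^\nu$. The other jumps of $Z^>$, and those of its copy, are at a positive distance from $T_i$. The
same series bound, with $|s-T_i|$ in place of $|s|$, shows that they contribute $O(2^{-3j/2})$. Hence
$$
2^{j\ga}d_{j,k}=v_j^\nu+W_{j,k}+O(2^{-3j/2})=v_j^\nu+2^{-j\be}\xi_j^\nu+O(2^{-3j/2}).
$$
By the first equality, one of these coefficients satisfies $2^{j\ga}|d_{j,k}|\ge3ma_1/4-o(1)$. Both
assertions follow.
\end{proof}

Given $T$, each $\xi_j^\nu$ is S$\al$S with scale $\sigma_0$, so it has a finite mean and a bounded
density. By the Borel--Cantelli lemma, eventually
\begin{equation}\label{eq:xi}
j^{-2}\le|\xi_j^\nu|\le j^2\qquad\text{for all }\nu .
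\end{equation}
Relation (\ref{eq:first}) follows from (\ref{eq:exp}) and (\ref{eq:xi}). $\Box$

\medskip
We will use it in logarithmic form. Put $F_j:=-j\ga+\log_2g_j$ and $\eps_j:=Y_j-F_j$. Then, eventually,
\begin{equation}\label{eq:eps}
|\eps_j|\le j^32^{-j\be}.
\end{equation}

\subsection{Proof of Theorem~\ref{Th:ident}}

The main point is that no given sequence approximates $(Y_j)$ much better than (\ref{eq:eps}). Let
$\Omega_n$ be the event that, for all $j\ge n$, one has $|\eps_j|\le1$ and the remainder in
(\ref{eq:exp}) is at most $2^{-j}$ in absolute value. Eventually $\Omega_n$ occurs.

\begin{Lem}\label{lem:small}
Let $n$ be large and $b\in[\be,1]$. Let $\mathcal J\subset[n,2n]$ be a set of $q$ integers at mutual
distances at least $(\log_2n)^2$. For every $f\in\R^{\mathcal J}$,
$$
\PR\big(\Omega_n\cap\{|Y_j-f_j|\le2^{-bj}\text{ for all }j\in\mathcal J\}\,\big|\,T\big)
\le\big(C2^{-(b-\be)n}\big)^q .
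$$
\end{Lem}

We deduce this from a decoupling lemma. Its Part (i) is a version, across scales, of the splitting over
disjoint intervals used within one scale in \cite{AH12}. For general covariance bounds of the type (iii),
see \cite{PTA}.

\begin{Lem}\label{lem:dec}
Let $\xi_j:=\pm\xi_{j,k_j}$, where the signs and the integers $k_j$ are deterministic. Let $\mathcal J$ be
a set of $q$ scales at mutual distances at least $h\ge1$. The following holds, with constants independent
of these choices.
\begin{itemize}
\item[(i)] There are independent S$\al$S integrals $\xi_j'$, $j\in\mathcal J$, with respect to
$\widetilde Z$, such that $\|\xi_j-\xi_j'\|_\al\le c_12^{-h/8}$.
\item[(ii)] If $c_1q2^{-h/8}\le\sigma_0/4$, then $(\xi_j)_{j\in\mathcal J}$ has a density bounded by $C^q$.
\item[(iii)] $|\mathrm{Cov}(\ln|\xi_j|,\ln|\xi_{j'}|)|\le C2^{-c|j-j'|}$ for all $j,j'$.
\end{itemize}
\end{Lem}

\begin{proof}[Proof of Lemma~\ref{lem:dec}]
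Let $A_j:=\{s:|2^js-k_j|\le2^{h/2}\}$. Define $\xi_j'$ by restricting the integral which defines $\xi_j$ to
$A_j\setminus\bigcup_{j'\in\mathcal J,\,j'>j}A_{j'}$. These sets are disjoint, and
$$
\|\xi_j-\xi_j'\|_\al^\al\le C\int_{|x|>2^{h/2}}|x|^{-3/2}dx+C2^j\sum_{j'\ge j+h}2^{-j'+h/2}\le C2^{-h/4}.
$$
This proves (i). Under the assumption of (ii), the triangle inequality in $L^\al$ gives, for
$\theta\in\R^{\mathcal J}$,
$$
\Big\|\sum_j\theta_j\xi_j\Big\|_\al\ge\frac{3\sigma_0}4\Big(\sum_j|\theta_j|^\al\Big)^{1/\al}
-\frac{\sigma_0}4\max_j|\theta_j|\ge\frac{\sigma_0}2\Big(\sum_j|\theta_j|^\al\Big)^{1/\al}.
$$
So the characteristic function of the vector has integral at most $C^q$, and (ii) follows by Fourier
inversion.

For (iii) we may assume that $h=|j-j'|$ is large, and apply (i) to $\{j,j'\}$. The inequality
$\ln(1+t)\le8t^{1/8}$ and the Cauchy--Schwarz inequality give
$$
\E\big(\ln|\xi_j|-\ln|\xi_j'|\big)^2\le C\big(\E|\xi_j-\xi_j'|^{1/2}\big)^{1/2}
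\big(\E|\xi_j|^{-1/2}+\E|\xi_j'|^{-1/2}\big)^{1/2}\le C2^{-h/32}.
$$
The same holds for $j'$. Since $\xi_j'$ and $\xi_{j'}'$ are independent, (iii) follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:small}]
On the event considered, $|2^{j\ga}D_j-2^{j\ga+f_j}|\le C2^{-bj}$ for $j\in\mathcal J$. By
(\ref{eq:exp}), for each such $j$ there is a $\nu$ such that $\xi_j^\nu$ lies in one of two intervals of
length $C2^{-(b-\be)j}$, determined by $T$, $f_j$ and $\nu$. There are at most $(2N(K+1))^q$ ways of
choosing these indices and intervals. Apply Lemma~\ref{lem:dec}(ii) to each choice, conditionally on $T$.
\end{proof}

We can now prove the theorem. The doubling map is ergodic on $\T^N$, so almost surely every point of
$\T^N$ is a limit point of $(2^jT)_j$. By (\ref{eq:first}), the set of limit points of $2^{j\ga}D_j$ is
the range of $g$. Part (i) follows, since $j(1/\widehat\al_j-1/\al)=\log_2(2^{j\ga}D_j)$ and $0<m<M$.

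Let $G_r(x):=-r\ga+\log_2\big(g(2^rx)/g(x)\big)$, so that $F_{p+r}-F_p=G_r(2^pT)$. As $\eps_p\to0$, the
same density property gives
$$
\rho_n=\min_{x\in\T^N}\ \max_{0\le r\le\sqrt n}\big|Y_{n+r}-Y_n-G_r(x)\big| .
$$
Taking $x=2^nT$ and using (\ref{eq:eps}), we get $\rho_n=O(n^32^{-n\be})$.

Conversely, fix $b\in(\be,1)$. Suppose that $\Omega_n$ occurs and that
$\rho_n\le2^{-b(n+\sqrt n)-1}$. Round a minimizer $x$, and the bounded number $Y_n+n\ga$, to grids of mesh
$2^{-3n}$. Since $G_r$ is $C2^r$-Lipschitz, for large $n$ we find that
$$
|Y_j-f_j|\le2^{-bj}\qquad\text{for } n\le j\le n+\sqrt n,
$$
where $f$ belongs to a deterministic list of at most $2^{Cn}$ sequences. By Lemma~\ref{lem:small}, this
has probability at most $2^{Cn}(C2^{-(b-\be)n})^{q_n}$, with $q_n\to\infty$. These bounds are summable,
so eventually $\rho_n>2^{-b(n+\sqrt n)-1}$. Letting $b\downarrow\be$ along a sequence gives the formula
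for $1/\al$. The formula for $H$ follows because $Y_n/n\to-\ga$. $\Box$

\subsection{Proof of Theorem~\ref{Th:upper}}\label{sec:upper}

We first define the estimators, for large $J$. Let $n=2^\ell$ be the largest power of $2$ with $3n\le J$,
and let $L:=\ell^4$. In this section $n$ runs through powers of $2$ only. For a sequence $(z_j)$ and
$n\le p<2n$, we write $z^{(p)}:=(z_{p+r})_{0\le r<n}\in\R^n$. For $z\in\R^n$ and $b\in[1/2,1]$, let
$$
\|z\|_{b,p}:=\max_{0\le r<n}2^{b(p+r)}|z_r|,\qquad
\slope(z):=\frac{12}{n^2-1}\sum_{r=0}^{n-1}u_rz_r,\qquad u_r:=\frac{r-(n-1)/2}{n}.
$$
Thus $\slope(z)$ is the least squares slope of $z$.

Let $\pi$ be the measure on $\R^n$ obtained as the image of a product measure by
$$
(y,\ga',N',a',x')\longmapsto\Big(y-r\ga'+\log_2\max_{i\le N'}a_i'\,\phi_{\ga'}(2^rx_i')\Big)_{0\le r<n}.
$$
Here $y\in\R$ carries Lebesgue measure, $\ga'$ is uniform on $(0,1/2)$, $N'=k$ with probability $2^{-k}$
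for $k\ge1$, the $a_i'$ are uniform on $(0,1)$, and the $x_i'$ are uniform on $\T$. The measure $\pi$
depends only on $\psi$ and $n$. We set
$$
I_b(z,t):=-\log_2\pi\big\{f:\|f-z\|_{b,0}\le2^{-t}\big\}.
$$
The closed $\|\cdot\|_{b,p}$-ball with centre $z$ and radius $2^s$ then has mass $2^{-I_b(z,bp-s)}$.

\medskip\noindent
{\em Step 1: a pilot estimator.} Let $b_n$ be the largest $b\in n^{-1}\Z\cap[1/2,1]$ such that
$I_b(Y^{(n)},bn)\le n\ell$. If there is none, let $b_n:=1/2$.

\medskip\noindent
{\em Step 2: a deterministic dictionary.} Call $z\in\R^n$ {\em $(b,p)$-heavy} if
$$
I_b(z,bp+L)\le I_b(z,bp-2L)+L^3<\infty .
$$
Fix a maximal set $\mathcal C_{b,p}$ of $(b,p)$-heavy points whose mutual $\|\cdot\|_{b,p}$-distances
exceed $2^{1-L}$. Every heavy point is within $2^{1-L}$ of $\mathcal C_{b,p}$. Moreover,
\begin{equation}\label{eq:count}
\text{each $\|\cdot\|_{b,p}$-ball of radius $2^{L+1}$ contains at most $2^{L^3}$ points of $\mathcal C_{b,p}$.}
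\end{equation}
Indeed, take $k$ such points. The balls of radius $2^{-L}$ around them are disjoint. Let $\mu>0$ be the
least of their masses, attained at the point $z$. All these balls lie in the ball of radius $2^{2L}$
around $z$, whose mass is at most $2^{L^3}\mu$. Hence $k\le2^{L^3}$.

\medskip\noindent
{\em Step 3: regression of the residuals.} Let $\chi(x):=\log_2\max\{|x|,2^{-L/2}\}$. With $b=b_n$, put
$$
R_r(z):=\chi\big(2^{b(p+r)}(Y_{p+r}-z_r)\big),\qquad0\le r<n .
$$
Among the points $z\in\mathcal C_{b,p}$ with $\|Y^{(p)}-z\|_{b,p}\le2^L$, let $z^p$ minimize
$\sum_rR_r(z)$, ties being broken by a fixed enumeration. Set $\be_{n,p}:=b_n-\slope(R(z^p))$, or
$\be_{n,p}:=b_n$ if there is no such point. Let $\widetilde\be_J$ be the lower median of
$(\be_{n,p})_{n\le p<2n}$. The estimators are
$$
\widetilde\al_J:=1/\max\{\widetilde\be_J,1/2\},\qquad\widetilde H_J:=\widetilde\be_J-\slope(Y^{(n)}).
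$$

The theorem will follow from three lemmas, one for each step. Let $\mathcal B_n$ be the set of
$b\in n^{-1}\Z\cap[1/2,1]$ with $|b-\be|\le3\ell^3/n$. For large $n$ it has at most $L$ elements. Let
$\nu_j$ be the first $\nu$ which maximizes $|v_j^\nu|$; it depends only on $T$. Put
$$
\xi_j:=\mathrm{sgn}(v_j^{\nu_j})\,\xi_j^{\nu_j},\qquad\zeta_j:=\log_2|\xi_j|-\log_2g_j .
$$

\begin{Lem}\label{lem:pilot}
Eventually $b_n\in\mathcal B_n$.
\end{Lem}

\begin{Lem}\label{lem:heavy}
Eventually, for each $b\in\mathcal B_n$, the vector $F^{(p)}$ is $(b,p)$-heavy for at least $3n/4$ values
of $p\in[n,2n)$.
\end{Lem}

\begin{Lem}\label{lem:decode}
Assume that $\ga$ is regular. Almost surely, uniformly over the $p$ for which $F^{(p)}$ is
$(b_n,p)$-heavy,
$$
\be_{n,p}-\be=-\slope(\zeta^{(p)})+O\big(L^6n^{-5/3}\big).
$$
\end{Lem}

The first two lemmas use the following bound, valid for large $n$:
\begin{equation}\label{eq:mass}
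0\le I_b(F^{(p)},t)\le Cn\qquad\text{for all } b\in[1/2,1],\ t\in[1,3n]\text{ and }p .
\end{equation}
The lower bound holds because the first marginal of $\pi$ is Lebesgue measure. For the upper bound, note
that $F^{(p)}$ is the image of
$$
N'=N,\quad y=\log_2(2a_1)-p\ga,\quad\ga'=\ga,\quad a_i'=a_i/(2a_1),\quad x_i'=2^pT_i .
$$
Move each of these $2N+2$ continuous parameters by at most $2^{-6n}$. By Proposition~\ref{prop:kernel},
coordinate $r$ of the image moves by at most $C2^{r-6n}$, so the image stays within $2^{-3n}$ of $F^{(p)}$
for $\|\cdot\|_{b,0}$. These parameters have measure at least $2^{-N-6n(2N+2)}$.

\begin{proof}[Proof of Lemma~\ref{lem:pilot}]
By (\ref{eq:eps}), eventually $|\eps_j|\le2^{-bj-1}$ for all $j\in[n,2n)$ and all
$b\le\be-4\ell/n$. For such $b\ge1/2$, (\ref{eq:mass}) gives
$I_b(Y^{(n)},bn)\le I_b(F^{(n)},bn+1)\le Cn\le n\ell$. So eventually $b_n\ge\be-(4\ell+1)/n$.

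Now let $\be+3\ell^3/n<b\le1$. We apply Lemma~\ref{lem:small} to $\mathcal J=(n+\ell^2\Z)\cap[n,2n)$ and
integrate with respect to $\pi(df)$. On $\Omega_n$, only those $f$ whose first coordinate is within $2$ of
$F_n$ contribute, and they have mass $4$. Hence, for large $n$,
$$
\E\big[\mathbf 1_{\Omega_n}2^{-I_b(Y^{(n)},bn)}\big]\le4\big(C2^{-3\ell^3}\big)^{n/\ell^2}\le2^{-2n\ell}.
$$
By Markov's inequality, $\PR(\Omega_n\cap\{b_n>\be+3\ell^3/n\})\le n2^{-n\ell}$, which is summable.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:heavy}]
The measure $\pi$ is invariant under the addition of constant vectors, and $2^pT$ is uniform on $\T^N$.
Therefore $\iota(t):=\E I_b(F^{(p)},t)$ does not depend on $p$. The function $\iota$ is non-decreasing,
and by (\ref{eq:mass}) it increases by at most $Cn$ on $[1,3n]$. The intervals $[bp-2L,bp+L]$,
$n\le p<2n$, lie in $[1,3n]$ and cover each point at most $6L+1$ times. Consequently
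$$
\E\sum_{p=n}^{2n-1}\Big(I_b(F^{(p)},bp+L)-I_b(F^{(p)},bp-2L)\Big)\le CLn .
$$
All the terms are non-negative, and a term exceeds $L^3$ when $F^{(p)}$ is not heavy. So the expected
number of such $p$ is at most $Cn/L^2$. The probability that this number exceeds $n/4$ for some
$b\in\mathcal B_n$ is at most $C/L=C\ell^{-4}$, which is summable in $\ell$.
\end{proof}

For Lemma~\ref{lem:decode} we need two more results.

\begin{Lem}\label{lem:lin}
If $\ga$ is regular, then almost surely
$2^{j\be}\eps_j=\xi_j/(g_j\ln2)+O(2^{-j/2})$.
\end{Lem}

\begin{proof}
We claim that eventually $|v_j^\nu|<g_j-2^{-j/2}$ for all $\nu\ne\nu_j$. For indices $\nu$ attached to the
same jump as $\nu_j$, this follows from (\ref{eq:reg}) and the Borel--Cantelli lemma, since $\{2^jT_i\}$
is uniform. For two jumps $i\ne i'$, fix $T$ and $a_{i'}$. As $\phi\ge m$, the set of $a_i$ such that
$$
|a_i\phi(2^jT_i)-a_{i'}\phi(2^jT_{i'})|\le2^{-j/2}
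$$
has Lebesgue measure at most $2^{1-j/2}/m$. So almost every $a_i$ lies in finitely many of these sets.
Given $N$, the vector $(a_1,\dots,a_N)$ has a density and is independent of $T$. By Fubini's theorem, the
claim holds outside a null set of values of the conditioning.

Since $j^22^{-j\be}=o(2^{-j/2})$, the claim and (\ref{eq:xi}) show that the maximum in (\ref{eq:exp})
eventually equals $g_j+2^{-j\be}\xi_j$. It remains to take logarithms, and to note that
$2^{-3j/2}+j^42^{-2j\be}=O(2^{-j\be-j/2})$.
\end{proof}

\begin{Lem}\label{lem:loss}
Let $e$ be S$\al$S with scale $s\ge2^{-L/2}$, and let $|\delta|\le2^{L+1}$. Put
$V:=\chi(e-\delta)-\chi(e)$ and $\theta:=\min\{1,|\delta|/s\}$. Then, for large $L$,
$$
|V|\le2L,\qquad\E V\ge c\,\theta^2,\qquad\E V^2\le CL^2\theta .
$$
\end{Lem}

\begin{proof}
First, $|V|\le\log_2(1+2^{L/2}|\delta|)\le2L$. Let $v:=|\delta|/s$, and let $p_\al$ be the density of
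$e/s$. It is smooth, bounded and even. It is a mixture of centred Gaussian densities, so $p_\al'<0$ on
$(0,\infty)$. From $\chi(x)=-L/2+(\ln2)^{-1}\int_{2^{-L/2}}^\infty\mathbf 1_{\{|x|>t\}}\,dt/t$ we get
$$
\E V=\frac1{\ln2}\int_{2^{-L/2}/s}^\infty\Big(\int_0^v\big(p_\al(t-w)-p_\al(t+w)\big)\,dw\Big)\frac{dt}t .
$$
The integrand is non-negative, and it is at least $cw$ when $t\in[1,2]$ and $w\le1/2$. This gives the
second bound. The third one is clear if $v\ge1$. If $v<1$, then $\PR(|e|\le2|\delta|)\le Cv$, and on the
complementary event $|V|\le C|\delta/e|$. Hence
$\E V^2\le CL^2v+Cv^2\int_{2v}^\infty t^{-2}dt\le CL^2v$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:decode}]
We argue conditionally on $T$, so that $F$ is deterministic. Split $[n,3n)$ into its residue classes
modulo $h:=16L$, and apply Lemma~\ref{lem:dec}(i) to each class. We obtain variables $\xi_j'$ which are
independent within each class. By Markov's inequality, eventually $|\xi_j-\xi_j'|\le2^{-3L/2}$ for all
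$j\in[n,3n)$. For $b\in\mathcal B_n$ and such $j$, put
$$
e_j:=2^{(b-\be)j}\xi_j'/(g_j\ln2).
$$
Since $|b-\be|j\le9\ell^3=o(L)$, this S$\al$S variable has scale $2^{o(L)}$. By Lemma~\ref{lem:lin} and
(\ref{eq:xi}), eventually and uniformly in $b$ and $j$,
\begin{equation}\label{eq:e}
|2^{bj}\eps_j-e_j|\le2^{-L},\qquad|e_j|=2^{o(L)},\qquad
\chi(e_j)=(b-\be)j+\zeta_j-\log_2\ln2+O(2^{-L}).
\end{equation}

Consider $b\in\mathcal B_n$, $p\in[n,2n)$ and $z\in\mathcal C_{b,p}$ with
$\|z-F^{(p)}\|_{b,p}\le2^{L+1}$. These triples are deterministic, and by (\ref{eq:count}) there are at
most $Ln2^{L^3}$ of them. For each one, let
$$
V_r(z):=\chi\big(e_{p+r}-2^{b(p+r)}(z_r-F_{p+r})\big)-\chi(e_{p+r}),\qquad
\mathcal E(z):=\sum_r\E V_r(z).
$$
By Lemma~\ref{lem:loss} and the Cauchy--Schwarz inequality, $\E V_r\ge0$ and
$\sum_r\E V_r^2\le CL^2(n\mathcal E)^{1/2}$. Let $(w_r)$ be either the constant sequence $1$ or $(u_r)$.
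We apply Bernstein's inequality in each of the $16L$ classes, with failure probability $2e^{-L^4}$, and
then Young's inequality. This gives
\begin{equation}\label{eq:bern}
\Big|\sum_rw_r\big(V_r(z)-\E V_r(z)\big)\Big|\le CL^4\big(n\mathcal E(z)\big)^{1/4}+CL^6
\le\tfrac12\mathcal E(z)+CL^6n^{1/3}.
\end{equation}
The total failure probability is at most $64L^2n2^{L^3}e^{-L^4}$, which is summable. So eventually
(\ref{eq:bern}) holds for all the triples and both choices of $(w_r)$.

By Lemma~\ref{lem:pilot} we may now take $b=b_n$. By (\ref{eq:e}), every competitor $z$ in Step~3
satisfies $\|z-F^{(p)}\|_{b,p}\le2^{L+1}$. Since $\chi$ is $2^{1+L/2}$-Lipschitz, it also satisfies
\begin{equation}\label{eq:R}
R_r(z)=\chi(e_{p+r})+V_r(z)+O(2^{-L/2}).
\end{equation}
Suppose that $F^{(p)}$ is heavy. Then some $z^*\in\mathcal C_{b,p}$ is within $2^{1-L}$ of it. This point is
a competitor, and $V_r(z^*)=O(2^{-L/2})$. The minimality of $z^p$ therefore gives $\sum_rV_r(z^p)\le1$.
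By (\ref{eq:bern}) with $w_r=1$, we get $\mathcal E(z^p)\le CL^6n^{1/3}$. As $\E V_r\ge0$ and $|u_r|\le1$,
(\ref{eq:bern}) with $w_r=u_r$ now gives
$$
\Big|\sum_ru_rV_r(z^p)\Big|\le CL^6n^{1/3}.
$$
Taking slopes in (\ref{eq:R}) and using (\ref{eq:e}), we obtain
$\slope(R(z^p))=b_n-\be+\slope(\zeta^{(p)})+O(L^6n^{-5/3})$, as required.
\end{proof}

We can now finish the proof of the theorem. The sequence $(\log_2g_j)$ is bounded and stationary. Up to
an error $C2^{-r}$, $\log_2g_j$ is a function of the binary digits of $T$ of ranks $j+1,\dots,j+r$, and
these digits are independent of $g_{j+r}$. So its covariances are summable. Given $T$, the variables
$\log_2|\xi_j|$ have a common mean and uniformly summable covariances, by Lemma~\ref{lem:dec}(iii). Since
$\slope$ vanishes on constants and has coefficients at most $Cn^{-2}$, we get
\begin{equation}\label{eq:var}
\E\big[\slope\big((\log_2g)^{(p)}\big)^2\big]+\E\big[\slope(\zeta^{(p)})^2\big]\le Cn^{-3}.
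\end{equation}
By (\ref{eq:eps}), $\slope(Y^{(n)})+\ga=\slope((\log_2g)^{(n)})+O(2^{-n/2})$. Hence, for every $\ga$, the
quantity $n^{3/2}|\slope(Y^{(n)})+\ga|$ is bounded in probability and, by Chebyshev's inequality and the
Borel--Cantelli lemma, almost surely $O(\ell)$. As $J/6<n\le J/3$, it remains to bound
$\widetilde\be_J-\be$.

One always has $|R_r(z^p)|\le L$, and so $|\be_{n,p}-b_n|\le CL/n$. Together with Lemma~\ref{lem:pilot},
this proves (i).

Let $\ga$ be regular and $A\ge1$. By (\ref{eq:var}), outside an event of probability $C/A^2$, at most
$n/8$ values of $p$ satisfy $|\slope(\zeta^{(p)})|>An^{-3/2}$. Outside this event, once $n$ exceeds a
random threshold independent of $A$, Lemmas~\ref{lem:pilot}--\ref{lem:decode} show that at least $5n/8$
of the $\be_{n,p}$ are within $(A+1)n^{-3/2}$ of $\be$. So is their median. Taking $A$ fixed gives
boundedness in probability, and taking $A=\ell$ gives the almost sure bound. This proves (ii). $\Box$

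\subsection{Proof of Theorem~\ref{Th:lower}}

We drop the conditioning of Section~\ref{sec:first}. Constants now depend only on $\psi$, $\ga$, $\sigma$
and $\mathcal I=[\be_0,\be_1]$. We realize all the laws $\PR_\be$ on one space, using the classical
conditionally Gaussian series representation (see \cite{ST}). Let $\Pi=\{(U_i,\tau_i)\}$ be a Poisson
process on $(0,\infty)\times\R$ with Lebesgue intensity, and let $(\Theta_i)$ be independent standard
Gaussian marks. Let $Z$ be the symmetric pure jump process with a jump $c(\be)U_i^{-\be}\Theta_i$ at each
time $\tau_i$, where $c(\be):=\sigma\sqrt2\,\Gamma(1-\frac1{2\be})^{-\be}$. By the exponential formula for
Poisson processes, $Z$ is S$\al$S with $\al=1/\be$ and scale $\sigma$.

For a vector $x=(x_{j,k})_{0\le j\le J,\,0\le k<2^j}$, put $f_x(s):=\sum x_{j,k}\Phi(2^js-k)$. This
function does not depend on $\be$. Given $\Pi$, the variable $\sum x_{j,k}2^{j\ga}d_{j,k}$ is centred
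Gaussian with variance
$$
Q_\be(x):=c(\be)^2\sum_iU_i^{-2\be}f_x(\tau_i)^2 .
$$

\begin{Lem}\label{lem:Q}
There are events $\Omega_J^*$, depending only on $\Pi$, with $\PR(\Omega_J^*)\to1$, on which
$Q_\be(x)>0$ and $|\partial_\be Q_\be(x)|\le CJ\,Q_\be(x)$ for all $\be\in\mathcal I$ and all $x\ne0$.
\end{Lem}

No basis property is assumed of $\psi$. Its support condition provides the following substitute.

\begin{Lem}\label{lem:indep}
There is an integer $c_2$ such that, for all $J\ge1$ and all $x$ of Euclidean norm $1$, one has
$|f_x|\ge2^{-c_2J}$ on some subinterval of $[0,1]$ of length $2^{-c_2J}$.
\end{Lem}

\begin{proof}[Proof of Lemma~\ref{lem:indep}]
Let $\Psi(t):=\int_0^t\psi$. This continuous function is not zero, and it vanishes outside $(0,1)$. Let
$j_0\ge1$ be the least integer such that $\Psi(t_0)\ne0$ for some $t_0\in2^{-j_0}\Z$. Put
$$
G(t):=\sum_{j,k}2^{j\ga}x_{j,k}\Psi(2^jt-k),\qquad\mu_j:=\max_k2^{j\ga}|x_{j,k}| .
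$$
At $t=2^{-j}(k+t_0)$, all the terms of scale $j'>j$ vanish, by minimality of $j_0$. At scale $j$ only the
term $(j,k)$ remains, and each scale $j'<j$ contributes at most one term. Therefore
$$
|\Psi(t_0)|\,\mu_j\le\|G\|_\infty+\|\Psi\|_\infty\sum_{j'<j}\mu_{j'} .
$$
By induction, $\max_j\mu_j\le C^J\|G\|_\infty$. Since $\max_j\mu_j\ge2^{-(J+1)/2}$, we get
$\|G\|_\infty\ge2^{-CJ}$.

An integration by parts gives $f_x(s)=-\ga\int_s^\infty(t-s)^{\ga-1}G(t)\,dt$. Marchaud's inversion formula
for fractional integrals of integrable functions \cite[Theorem 6.1]{SKM} then yields
$$
G(t)=\frac1{\Gamma(\ga)\Gamma(1-\ga)}\int_0^\infty\frac{f_x(t+s)-f_x(t)}{s^{1+\ga}}\,ds .
$$
The function $f_x$ is $C4^J$-Lipschitz and vanishes on $[1,\infty)$, and $G$ is supported in $[0,1]$. Hence
$\|G\|_\infty\le C4^{J\ga}(\sup_{[0,1]}|f_x|)^{1-\ga}$, and so $\sup_{[0,1]}|f_x|\ge2^{-CJ}$. The Lipschitz
bound provides the interval.
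\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:Q}]
We may assume that $x$ has norm $1$. With probability at least $1-2^{c_2J+1}e^{-2^{J-1}}$, every dyadic
subinterval of $[0,1]$ of length $2^{-c_2J-1}$ contains some $\tau_i$ with $U_i\le2^{(c_2+1)J}$. On this
event, Lemma~\ref{lem:indep} gives
\begin{equation}\label{eq:Qlow}
Q_\be(x)\ge2^{-c_3J}\qquad\text{for all $\be\in\mathcal I$ and all such $x$,}
\end{equation}
with a constant $c_3$. Differentiation in $\be$ multiplies term $i$ of $Q_\be(x)$ by
$2c'(\be)/c(\be)-2\ln U_i$. Fix $B\ge1$. The terms with $|\log_2U_i|\le BJ$ contribute at most
$CBJ\,Q_\be(x)$ to $|\partial_\be Q_\be(x)|$. By Proposition~\ref{prop:kernel}(i), one has
$f_x(s)^2\le C2^J(1+|s|)^{-3}$. So the other terms contribute at most $C2^J(S'+S'')$, where
$$
S':=\sum_{U_i>2^{BJ}}\frac{U_i^{-2\be_0}\ln U_i}{(1+|\tau_i|)^3},\qquad
S'':=\sum_{U_i<2^{-BJ}}\frac{U_i^{-2}}{(1+|\tau_i|)^3}.
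$$
We have $\E S'\le C2^{-BJ(\be_0-1/2)}$ and, by subadditivity of $t\mapsto t^{2/5}$,
$\E[(S'')^{2/5}]\le C2^{-BJ/5}$. These bounds also justify the termwise differentiation. If $B$ is a large
enough constant, then $S'+S''\le2^{-(c_3+1)J}$ with probability tending to $1$. We conclude with
(\ref{eq:Qlow}).
\end{proof}

We can now prove the theorem. For $A\ge1$, let $\Lambda_A$ be the set of $(j,k)$, $0\le k<2^j$, such that
$j\le A$, or $k=0$, or $|k-2^j\tau_i|\le A$ for some $i$ with $\tau_i\in(0,1)$ and $U_i\le A$. This set
depends on $\Pi$ but not on $\be$. Its part $\Lambda_{A,J}$ with $j\le J$ has at most $C_A(\Pi)J$ elements,
where $C_A(\Pi)$ is almost surely finite. Let $\delta_A(\be)$ be the probability that
$(j,k_j^*)\notin\Lambda_A$ for some $j$. By Proposition~\ref{prop:exp}, $\delta_A(\be)\to0$ as
$A\to\infty$, for each $\be$.

Condition on $\Pi$, and assume that $\Omega_J^*$ occurs. The vector
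$W:=(2^{j\ga}d_{j,k})_{(j,k)\in\Lambda_{A,J}}$ is centred Gaussian, with an invertible covariance matrix
$\Sigma_\be$ and a density $\mathsf p_\be$. Its Fisher information $\mathcal F(\be)$ is half the sum of the
squared eigenvalues of $\Sigma_\be^{-1/2}(\partial_\be\Sigma_\be)\Sigma_\be^{-1/2}$. By Lemma~\ref{lem:Q},
these eigenvalues are at most $CJ$ in absolute value. Thus $\mathcal F(\be)\le C\,C_A(\Pi)J^3$. For any
measurable function $S$, using $\int|\partial_\be\mathsf p_\be(w)|\,dw\le\mathcal F(\be)^{1/2}$, we get
\begin{align*}
\int_{\mathcal I}\PR_\be\big(|S(W)-\be|\le\eta J^{-3/2}\,\big|\,\Pi\big)\,d\be
&\le2\eta J^{-3/2}\int\sup_{\be\in\mathcal I}\mathsf p_\be(w)\,dw\\
&\le2\eta J^{-3/2}\Big(1+\int_{\mathcal I}\mathcal F(\be)^{1/2}d\be\Big)\le C_A'(\Pi)\,\eta ,
\end{align*}
where $C_A'(\Pi)$ is almost surely finite. Take for $S(W)$ the value of $\check\be_J$ computed from the
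maxima over $\Lambda_{A,J}$. It equals $\check\be_J$ outside an event of probability $\delta_A(\be)$. So the
integral in the theorem is at most
$$
\int_{\mathcal I}\delta_A(\be)\,d\be+1-\PR(\Omega_J^*)+\E\min\{1,C_A'(\Pi)\eta\},
$$
whatever $\check\be_J$ is. Let $J\to\infty$, then $\eta\to0$, then $A\to\infty$. The first assertion follows
by dominated convergence. The second follows from it by Fatou's lemma, since $\be=1/\al=H-\ga$. $\Box$

\subsection{Proof of Proposition~\ref{prop:reg}}

Fix $0\le l<l'$ and a sign. It is enough to prove the bound (\ref{eq:reg}) for the set where
$|w(\ga,x)|\le\eta$, with
$$
w(\ga,x):=\Phi_\ga(x-l)\pm\Phi_\ga(x-l')=\int_0^\infty t^\ga\big\{\psi(t+x-l)\pm\psi(t+x-l')\big\}\,dt .
$$
This function is analytic in $\ga>-1$, and its $\ga$-derivatives are jointly continuous. Let
$t^*:=\max\mathrm{supp}\,\psi$ and $x\in[0,1]$. The function in braces takes non-zero values just below
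$t^*+l'-x>0$. By the Weierstrass theorem, $w(\cdot,x)$ is not identically zero. So each point of
$[0,1/2]\times[0,1]$ has a rectangular neighbourhood on which $|\partial_\ga^qw|\ge c$ for some $q\ge0$.
For small $\eta$ and each $x$, the set of $\ga$ in this rectangle with $|w|\le\eta$ is empty if $q=0$. If
$q\ge1$, it has measure at most $C\eta^{1/q}$, by the classical sublevel set estimate. By compactness,
there is $\kappa>0$ with
$$
\mathrm{Leb}\big\{(\ga,x)\in[0,1/2]\times[0,1]:|w(\ga,x)|\le\eta\big\}\le C\eta^{2\kappa}.
$$
By Markov's inequality and the Borel--Cantelli lemma, almost every $\ga$ satisfies
$\mathrm{Leb}\{x:|w(\ga,x)|\le2^{-r}\}\le2^{-\kappa r}$ for all large integers $r$. This proves the first
assertion.

If $\psi$ is piecewise polynomial, it is a finite linear combination of functions $(t-y)_+^q$. Hence, for
fixed $\ga$, $w(\ga,x)$ is a finite sum $\sum_tP_t(x)(t-x)_+^\ga$ with polynomials $P_t$. The largest knot
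is $t^*+l'>1$, and its polynomial is not zero. On an interval of $[0,1]$ free of knots, $w(\ga,\cdot)$
cannot vanish identically, because its analytic continuation through the upper half-plane has a branch
point at $t^*+l'$. Thus, on each side of any $x_0$ in $[0,1]$,
$$
w(\ga,x)=w_1(x)+w_2(x)|x-x_0|^\ga,
$$
where $w_1$ and $w_2$ are analytic at $x_0$ and not both zero. Since $\ga$ is not an integer,
$|w(\ga,x)|\ge c|x-x_0|^q$ near $x_0$, for some $q\ge1$. The compactness of $[0,1]$ gives
(\ref{eq:reg}). $\Box$

\end{document}
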